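\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\kl}{D_{\operatorname{KL}}}
\newcommand{\tv}{D_{\operatorname{TV}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{A Neyman--Pearson proof that least favorable pairs\\ survive contamination}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a composite null and alternative have a least favorable distribution (LFD) pair. Saha and Ramdas showed that the LFD pair of the two $\epsilon$-contamination or total variation balls around it is least favorable for the $\epsilon$-enlargements of the entire hypotheses, and that its likelihood ratio is a log-optimal e-variable. Their proof rests on Huber's explicit solution of the problem for two balls. We give a proof that needs no formula for that solution. Two applications of the Neyman--Pearson lemma produce a chain of inequalities whose ends coincide, and the LFD property is read off from the equality cases. The argument treats both kinds of ball at once and applies to every LFD pair of the balls. A second such chain gives log-optimality.
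\end{abstract}

\section{Introduction}

One corrupted observation can overturn a likelihood ratio test. The standard protection is to enlarge each hypothesis slightly, and then to tune the test to the two members of the enlarged hypotheses that are hardest to tell apart.

Write $\mathcal M$ for the probability measures on a measurable space $(\Omega,\mathcal A)$, and fix $0<\epsilon\le1$. The ball around $P\in\mathcal M$ is either the contamination ball or the total variation (TV) ball,
\[
B(P)=\{(1-\epsilon)P+\epsilon H:H\in\mathcal M\}
\qquad\text{or}\qquad
B(P)=\{Q\in\mathcal M:\tv(P,Q)\le\epsilon\}.
\]
Given arbitrary hypotheses $\cP_0,\cP_1\subseteq\mathcal M$, the robust problem is to test $\cP_0^\epsilon$ against $\cP_1^\epsilon$, where $\cP_j^\epsilon=\bigcup_{P\in\cP_j}B(P)$.

The main result of Saha and Ramdas \cite{SR} solves this problem whenever $\cP_0$ and $\cP_1$ have an LFD pair. It has two parts. Their Theorem~2.1 says that any LFD pair gives a log-optimal e-variable, and their Theorem~3.1 identifies an LFD pair for $\cP_0^\epsilon$ and $\cP_1^\epsilon$.\footnote{Numbering refers to the revised version of \cite{SR}, which contains the results on LFD pairs.} We reprove both parts in full generality, together with the resulting sequential test (their Corollary~3.4).

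\subsection{Least favorable pairs and Huber's neighborhoods}

For a pair $(P_0,P_1)$, let $p_j$ be the density of $P_j$ with respect to $\mu=P_0+P_1$. A \emph{ratio} of the pair is a measurable function $\ell:\Omega\to[0,\infty]$ that equals $p_1/p_0$ $\mu$-almost everywhere. Other distributions may charge $\mu$-null sets, so we always say which ratio is used.

\begin{definition}\label{def:lfd}
A pair $(P_0^*,P_1^*)\in\cP_0\times\cP_1$ with ratio $L$ is an \emph{LFD pair} for $\cP_0$ vs.\ $\cP_1$ if, for all $P_0\in\cP_0$, $P_1\in\cP_1$ and $t\in\mathbb R$,
\begin{equation}\label{eq:lfd}
P_0(L>t)\le P_0^*(L>t),\qquad P_1(L\le t)\le P_1^*(L\le t).
\end{equation}
\end{definition}

This is a statement of stochastic order. It is therefore equivalent to
\begin{equation}\label{eq:order}
\E_{P_0}f(L)\le\E_{P_0^*}f(L),\qquad \E_{P_1}f(L)\ge\E_{P_1^*}f(L)
\end{equation}
for all nondecreasing $f$ for which the expectations exist. Every likelihood ratio test, randomized or not, is a nondecreasing function of $L$. Hence Definition~\ref{def:lfd} agrees with the definition by risks in \cite{SR}, which asks that the pair maximize both error probabilities of each of its own likelihood ratio tests.

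We use just one property of the balls. Let $h(s)=\kappa s+\epsilon$, where $\kappa=1-\epsilon$ for contamination and $\kappa=1$ for TV. Then $Q(S)\le h(P(S))$ for every $Q\in B(P)$ and every event $S$, and in fact
\begin{equation}\label{eq:ball}
\max_{Q\in B(P)}Q(S)=\min\{1,h(P(S))\}\qquad\text{if }S\neq\emptyset.
\end{equation}
To attain the maximum, pick $x\in S$. For contamination take $H=\delta_x$, and for TV move mass $\min\{\epsilon,P(S^c)\}$ from $S^c$ to $x$.

\subsection{Background on the Neyman--Pearson lemma and e-values}

Let $(P_0,P_1)$ have ratio $\ell$, and let $0<t<\infty$. The weighted error of a rejection region $S$ is
\[
tP_0(S)+P_1(S^c)=1+\int_S(tp_0-p_1)\,d\mu.
\]
It is minimal if and only if $\{\ell>t\}\subseteq S\subseteq\{\ell\ge t\}$ up to $\mu$-null sets. This is the form of the \emph{Neyman--Pearson lemma} that we need.

The set $\cE(\cP_0)$ of \emph{e-variables} consists of the measurable $E:\Omega\to[0,\infty]$ with $\E_PE\le1$ for all $P\in\cP_0$. One that maximizes $\inf_{P\in\cP_1}\E_P\log E$ is called \emph{log-optimal}, or GROW \cite{GHK}. We write $\kl(P_1,P_0)=\E_{P_1}\log\ell\in[0,\infty]$. A \emph{test supermartingale} is a nonnegative process that starts at $1$ and is a supermartingale under every null law. By Ville's inequality \cite{Ville}, the null probability that it ever reaches $1/\alpha$ is at most $\alpha$.

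\subsection{Related work}

Huber \cite{Huber} constructed LFD pairs for two balls and showed that their ratio is a clipped version of the ratio of the centers. Each kind of ball has its own piecewise densities and its own two implicit equations for the clipping levels; see \cite[Section~2]{VPJ} for a recent account. The idea of studying LFD pairs through the sets that minimize a weighted worst-case error comes from Huber and Strassen \cite{HS}. Rieder \cite{Rieder} and Bednarski \cite{Bednarski} developed their theory for upper probabilities such as \eqref{eq:ball}, and a weighted-error criterion for LFD pairs also appears in \cite{FZ}. These works are the closest antecedents of our argument, and neither that viewpoint nor the clipped form is new here.

The passage to composite hypotheses is due to Saha and Ramdas. We keep their observation that the right side of \eqref{eq:ball} is monotone in $P(S)$ \cite[Remark~3.3]{SR}. That LFD pairs minimize divergence goes back to Poor \cite{Poor}. Our step from one observation to many is a standard argument on stochastic orders \cite[Chapter~6]{SS}. Later work extends log-optimality to constrained e-variables \cite{SR2}, proves GROW duality without an LFD pair \cite{RLRR}, and studies instance-optimal tests of a TV ball \cite{SR3}.

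\subsection{Contributions}

The proof of Theorem~3.1 in \cite{SR} imports Huber's formula for the ratio, treats the two kinds of ball separately, and ends with a quantile coupling. Our main simplification is to remove the imported result. The assumption that a pair is least favorable for the balls already says that its weighted error touches a natural upper bound at a minimizer. A minimizer of the upper bound must then be a point of contact too, and this yields both the clipped form and the composite LFD property. The proof has no piecewise densities, no threshold equations and no case split between the models. It covers every LFD pair of the balls, so it also avoids the question of uniqueness.

For log-optimality our ingredients are those of \cite{SR}, and the saving is one of arrangement: a single chain replaces their separate tail integrations and two arguments by contradiction. We do not revisit their R\'enyi variant or their methods for problems without an LFD pair.

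\subsection{Paper outline}

Section~\ref{sec:grow} proves log-optimality. Section~\ref{sec:robust} proves the robustness theorem and derives the sequential test, and Section~\ref{sec:conc} concludes. As in \cite{SR}, the LFD pair for the two balls is a hypothesis of the theorem. Appendix~\ref{app} recalls why such a pair always exists; none of the proofs depends on it.

\section{Log-optimality of the ratio of an LFD pair}\label{sec:grow}

The following is Theorem~2.1 of \cite{SR}. The divergences may be infinite, and no absolute continuity is assumed.

\begin{theorem}\label{thm:grow}
Let $(P_0^*,P_1^*)$ be an LFD pair for $\cP_0$ vs.\ $\cP_1$ with ratio $L$. Then $L\in\cE(\cP_0)$ and
\[
\sup_{E\in\cE(\cP_0)}\inf_{P_1\in\cP_1}\E_{P_1}\log E
=\inf_{P_1\in\cP_1}\E_{P_1}\log L
=\kl(P_1^*,P_0^*)
=\inf_{P_0\in\cP_0,\,P_1\in\cP_1}\kl(P_1,P_0).
\]
\end{theorem}

\begin{proof}
Let $P_0\in\cP_0$ and $P_1\in\cP_1$. By \eqref{eq:order}, $\E_{P_0}L\le\E_{P_0^*}L\le1$, so $L\in\cE(\cP_0)$. Likewise $\E_{P_1}[1/L]\le1$, so $\E_{P_1}\log L$ exists in $(-\infty,\infty]$. Next, recall Gibbs' inequality:
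\begin{equation}\label{eq:gibbs}
\E_{P_1}\log E\le\kl(P_1,P_0)\qquad\text{whenever }E\ge0\text{ and }\E_{P_0}E\le1.
\end{equation}
Only the case of finite divergence needs proof. There, with $\ell$ a ratio of $(P_0,P_1)$, integrate $\log E\le\log\ell+E/\ell-1$ under $P_1$ and use $\E_{P_1}[E/\ell]\le\E_{P_0}E$. Now
\[
\kl(P_1^*,P_0^*)
\overset{\eqref{eq:order}}{\le}\inf_{P_1}\E_{P_1}\log L
\le\sup_E\inf_{P_1}\E_{P_1}\log E
\overset{\eqref{eq:gibbs}}{\le}\inf_{P_0,P_1}\kl(P_1,P_0)
\le\kl(P_1^*,P_0^*),
\]
so all of these quantities are equal.
\end{proof}

\section{LFD pairs for contaminated composite hypotheses}\label{sec:robust}

The following is Theorem~3.1 of \cite{SR}, with the choice of ratio made explicit.

\begin{theorem}\label{thm:robust}
Let $(P_0^*,P_1^*)$ be an LFD pair for $\cP_0$ vs.\ $\cP_1$ with ratio $L$. Let $(Q_0,Q_1)$ be any LFD pair for $B(P_0^*)$ vs.\ $B(P_1^*)$, with ratio $Z$. Put
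\[
a=\inf_\Omega Z,\qquad b=\sup_\Omega Z,\qquad T=\max\{a,\min\{b,L\}\}.
\]
Then $T$ is a ratio of $(Q_0,Q_1)$, and with this ratio $(Q_0,Q_1)$ is an LFD pair for $\cP_0^\epsilon$ vs.\ $\cP_1^\epsilon$ at every sample size $n$. That is, for $j=0,1$ and i.i.d.\ data from $Q\in\cP_j^\epsilon$, every possibly randomized likelihood ratio test based on $R_n=\prod_{i=1}^nT(X_i)$ has its largest error probability at $Q=Q_j$.
\end{theorem}

\begin{proof}
Fix $t\in(a,b)$, and put $A=\{Z>t\}$ and $D=\{L>t\}=\{T>t\}$. For an event $S$, let
\[
r(S)=tQ_0(S)+Q_1(S^c),\qquad \bar r(S)=t\,h(P_0^*(S))+h(P_1^*(S^c)).
\]
Since $Q_j\in B(P_j^*)$, we have $r\le\bar r$ term by term. By the Neyman--Pearson lemma, $A$ minimizes $r$. By the same lemma $D$ minimizes $\bar r$, which is $\kappa$ times the weighted error of $(P_0^*,P_1^*)$ plus a constant.

The two functions agree at $A$. Indeed, $A$ and $A^c$ are nonempty, so the LFD property of $(Q_0,Q_1)$ and \eqref{eq:ball} give
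\[
Q_0(A)=\min\{1,h(P_0^*(A))\},\qquad Q_1(A^c)=\min\{1,h(P_1^*(A^c))\}.
\]
Both numbers are at least $\epsilon$. Neither can then equal $1$, because
\begin{equation}\label{eq:trivial}
tQ_0(A)+Q_1(A^c)=r(A)\le\min\{r(\Omega),r(\emptyset)\}=\min\{t,1\}.
\end{equation}
Thus $r(A)=\bar r(A)$, and equality holds throughout the chain
\begin{equation}\label{eq:chain}
\boxed{\,r(A)\le r(D)\le\bar r(D)\le\bar r(A)=r(A).\,}
\end{equation}

\emph{The equality $r(A)=r(D)$ shows that $T$ is a ratio.} It says that $D$ minimizes $r$, so $\{Z>t\}\subseteq\{T>t\}\subseteq\{Z\ge t\}$ up to $(Q_0+Q_1)$-null sets. Both $Z$ and $T$ take values in $[a,b]$. Hence, outside one null set, no rational number lies strictly between them, and $T=Z$ there.

\emph{The equality $r(D)=\bar r(D)$ gives the LFD property.} It must hold term by term. So if $Q\in B(P)$, then
\begin{align*}
Q(D)&\le h(P(D))\le h(P_0^*(D))=Q_0(D)&&\text{for }P\in\cP_0,\\
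Q(D^c)&\le h(P(D^c))\le h(P_1^*(D^c))=Q_1(D^c)&&\text{for }P\in\cP_1.
\end{align*}
This is \eqref{eq:lfd} for $(Q_0,Q_1)$ and $T$ at each $t\in(a,b)$. If $t<a$ or $t\ge b$, then $\{T>t\}$ is $\Omega$ or $\emptyset$ and there is nothing to prove. The case $t=a<b$ follows on letting $t\downarrow a$.

\emph{Sample size $n$.} By \eqref{eq:trivial}, every $t\in(a,b)$ lies in $[\epsilon,1/\epsilon]$, and if $a=b$ then $Z\equiv1$. So $0<a\le b<\infty$, and $R_n$ is well defined. A likelihood ratio test rejects with probability $g(T(X_1),\dots,T(X_n))$, where $g$ is bounded, measurable and nondecreasing in each coordinate. Under the null, condition on $X_1,\dots,X_{n-1}$. By \eqref{eq:order} for $(Q_0,Q_1)$, the expectation can only increase if $X_n$ is integrated against $Q_0$ instead of its own law. The result is a function of the same kind in $n-1$ variables, so after $n$ steps we reach the rejection probability under $Q_0^n$. Under the alternative, use $Q_1$ and reverse the inequalities.
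\end{proof}

\begin{remark}
In \cite{SR}, $Z$ is Huber's clipped version of $L$. Then $T=Z$ at every point, and the tests in Theorem~\ref{thm:robust} are exactly theirs. For an arbitrary $Z$, the change on a null set is necessary. On $\Omega=\{0,1,2\}$, take $\cP_0=\{\delta_0,\delta_2\}$, $\cP_1=\{\delta_1\}$, $P_j^*=\delta_j$, $L=(0,\infty,0)$ and $\epsilon=\frac14$. The pair $Q_0=(\frac34,\frac14,0)$, $Q_1=(\frac14,\frac34,0)$ with ratio $Z=(\frac13,3,3)$ is least favorable for the balls, yet $\delta_2(Z>1)>Q_0(Z>1)$. Here $T=(\frac13,3,\frac13)$.
\end{remark}

\subsection{Sequential tests under adaptive contamination}

Let $\cP_j^{\epsilon,\infty}$ be the set of laws of $(X_1,X_2,\dots)$ under which each observation, given the preceding ones, has a conditional law in $\cP_j^\epsilon$. We keep the notation of Theorem~\ref{thm:robust} and recover Corollary~3.4 of \cite{SR}.

\begin{corollary}
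The process $(R_n)$ is a test supermartingale for $\cP_0^{\epsilon,\infty}$, so rejecting as soon as $R_n\ge1/\alpha$ is a level-$\alpha$ test. Moreover,
\[
\inf_{\mathbf Q\in\cP_1^{\epsilon,\infty}}\frac1n\,\E_{\mathbf Q}\log R_n=\kl(Q_1,Q_0),
\]
and no e-variable for $\cP_0^{\epsilon,\infty}$ based on $X_1,\dots,X_n$ achieves a larger value.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:robust} and~\ref{thm:grow}, $\E_QT\le1$ for $Q\in\cP_0^\epsilon$, and $\E_Q\log T\ge\kl(Q_1,Q_0)$ for $Q\in\cP_1^\epsilon$, with equality at $Q_1$. Applying these bounds to the conditional law of each $X_i$ gives the supermartingale property and the displayed identity. Ville's inequality gives the level. Optimality is \eqref{eq:gibbs} for the pair $(Q_0^n,Q_1^n)$, whose divergence is $n\kl(Q_1,Q_0)$.
\end{proof}

\begin{remark}
The last step in the proof of Theorem~\ref{thm:robust} uses only conditional laws, so it holds on $\cP_j^{\epsilon,\infty}$. It also covers the sequential probability ratio tests of \cite[Remark~3.2]{SR}. For those tests the indicator of rejection by time $n$ is nondecreasing in each $T(X_i)$, and the indicator of acceptance by time $n$ is nonincreasing. Letting $n\to\infty$ shows that the two error probabilities are largest under i.i.d.\ sampling from $Q_0$ and $Q_1$, respectively.
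\end{remark}

\section{Conclusion}\label{sec:conc}

The robustness theorem of Saha and Ramdas follows from the equality cases of \eqref{eq:chain}. The neighborhoods enter only through \eqref{eq:ball}: until it reaches $1$, the worst-case probability of a nonempty event is an affine function of its nominal probability. Huber's explicit densities are useful for computing the test, but they are not needed to prove that it is optimal.

\appendix

\section{Existence of an LFD pair for two balls}\label{app}

For completeness we verify Huber's construction \cite{Huber}, which shows that the second hypothesis of Theorem~\ref{thm:robust} can always be met. If $B(P_0^*)$ and $B(P_1^*)$ share a point $Q$, take $(Q,Q)$ with $Z\equiv1$. Suppose that they are disjoint. Let $p_j$ be the density of $P_j^*$ with respect to $\mu=P_0^*+P_1^*$, and let $d=\tv(P_0^*,P_1^*)$. Put $w=0$ for contamination and $w=1$ for TV. For $0<c'\le1\le c''<\infty$, define
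\[
u=\frac{\kappa(p_1-c''p_0)^+}{c''+w},\qquad
v=\frac{\kappa(c'p_0-p_1)^+}{1+wc'}.
\]
At $c'=c''=1$ both functions have integral $\kappa d/(1+w)$. This exceeds $\epsilon$, since otherwise both balls would contain the law with density $\max\{p_0,p_1\}/(1+d)$ (contamination) or $(p_0+p_1)/2$ (TV). The integrals are continuous in $c''$ and $c'$, and are at most $1/c''$ and $c'$ respectively. We can therefore choose $c'<1<c''$ so that both equal $\epsilon$. Set
\[
q_0=\kappa p_0+u-wv,\qquad q_1=\kappa p_1+v-wu,\qquad Z=\max\{c',\min\{c'',L\}\}.
\]
Substitution on $\{L<c'\}$, $\{c'\le L\le c''\}$ and $\{L>c''\}$ gives $q_1=Zq_0$ almost everywhere. Since $uv=0$, at each point one of $q_0,q_1$ is nonnegative, and hence almost everywhere both are. Each integrates to $\kappa+\epsilon-w\epsilon=1$ and defines a law $Q_j\in B(P_j^*)$. For $c'\le t<c''$, the function $u$ is carried by $\{Z>t\}$ and $v$ by $\{Z\le t\}$. Thus
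\[
Q_0(Z>t)=h(P_0^*(Z>t)),\qquad Q_1(Z\le t)=h(P_1^*(Z\le t)),
\]
and no member of the respective ball exceeds these values. For all other $t$, \eqref{eq:lfd} is trivial.

\end{document}
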